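# When Does a Permutation p-value Say More Than the Training Error?

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of a trained classifier is often reported together with a p-value obtained by permuting the labels. We ask how rich the family of classifiers must be before the second number contains information that the first does not. For $l$ examples in two classes of equal size and a family of VC dimension $V$, the transition occurs at $V\asymp\sqrt l$. If $V=o(\sqrt l)$ and no classifier is nearly constant, the p-value is asymptotically a fixed function of the training error, determined by the distribution of the unlabeled data. If $V\gg\sqrt l$, the permutation test can have power tending to one where every test based on the training error alone is powerless. The main tool is a concentration inequality: tail averages of the permutation distribution vary between data sets by only $O(\sqrt V)$ misclassified examples, whatever the sample size. It also gives the optimal variance bound for conditional Rademacher averages of VC classes.

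**Keywords:** Classification, Permutation testing, VC dimension, Concentration of measure, Rademacher averages.

## 1. Introduction

Classification studies in brain imaging and genomics commonly report two numbers. One is the error of a classifier chosen from some family. The other is a p-value, the fraction of label permutations on which the same training procedure does at least as well. The second number costs thousands of additional training runs, and unlike the first, it depends on how the family fits every relabeling of the sample.

It is natural to ask whether this dependence matters. Hsing et al. (2003) argued that the p-value is no more informative than the error estimate. Golland et al. (2005) accept this for a single fixed classifier, but state that it fails for a family. We make the question quantitative. *How large must the family be before two studies of the same population, with the same training error, can have different p-values?*

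We answer this for empirical risk minimization with two classes of equal size. For families without nearly constant classifiers, the answer is governed by $V/\sqrt l$. When this ratio is small, the permutation test is asymptotically the same as comparing the training error with a fixed cut-off. When it is large, the training error determines the outcome of the test up to a factor $\exp(O(V/\sqrt l))$ in the level, and this exponent is attained. In that range the p-value can detect a dependence between features and labels that leaves almost no trace in the distribution of the training error.

Section 2 fixes the procedure. Section 3 constructs a family for which the p-value adds information. Section 4 proves that this cannot happen for substantially smaller families, and Section 5 lists open problems.

### 1.1 Related work and some history

Hoeffding (1952) observed that a permutation test is asymptotically equivalent to an ordinary test whenever its random critical value settles to a constant. Romano (1989) established such results for suprema over a fixed VC class. These limit theorems do not say how fast the class may grow. Golland et al. (2005) showed that the permuted training error lies within $O(\sqrt{V\log l/l})$ of chance, and Kim et al. (2022) bound permutation critical values in order to obtain minimax rates. Our question concerns a finer scale, since the whole permutation distribution can have a width of only $\sqrt{l/V}$ examples.

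Two existing approaches reach finer scales, and both stop near $V=l^{1/3}$. The first is Gaussian and bootstrap approximation for the maximum of $N$ sums with unrestricted covariance (Chernozhukov et al., 2022, 2026; Lopes and Masini, 2026). The optimal error of the Gaussian approximation is of order $\sqrt{\log^3N/l}$, up to logarithmic factors, and here $\log N$ plays the role of $V$.

The second is the self-bounding property of conditional Rademacher averages (Boucheron et al., 2003), extended to exchangeable weights by Maillard and Saumard (2026). It bounds the fluctuation of the mean of the permutation distribution by $O((Vl)^{1/4})$ examples, which is below $\sqrt{l/V}$ only if $V^3\ll l$. We replace $(Vl)^{1/4}$ by the optimal $\sqrt V$, and extend the bound from the mean to tail averages.

Some ingredients have known ancestors. The duality step in Lemma 4 is the one behind level-one inequalities for Boolean functions (Talagrand, 1996). Lemma 6 is a permutation version of the anti-concentration arguments for Gaussian maxima (Chernozhukov et al., 2015) and for polytopes on the cube (Kane, 2014; O'Donnell et al., 2019).

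## 2. The Permutation Procedure and Its Critical Values

Let $l=2n$. The labels are $y_i=+1$ for $i\le n$ and $y_i=-1$ otherwise. The features $\mathbf x=(x_1,\dots,x_l)$ are independent, with $x_i\sim P_{y_i}$. The distribution of an unlabeled example is $P=(P_++P_-)/2$. By *the null* we mean the model in which both classes have distribution $P$. We write $\mathbf x'$ for an i.i.d. sample of size $l$ from $P$, independent of $\mathbf x$.

A classifier is identified with the set $c$ on which it predicts $+1$, and $c(x)$ is the indicator of this set. The family $\mathcal C$ has VC dimension at most $V$, where $V\ge1$. We call it *$\delta$-balanced* if $\delta\le P(c)\le1-\delta$ for all $c\in\mathcal C$.

Permuting the labels gives a vector $\sigma$ that is uniform on $\{\sigma\in\{-1,1\}^l:\sum_i\sigma_i=0\}$. Put
$$
S_c(\sigma)=\sum_{i=1}^l\sigma_ic(x_i),\qquad Z(\sigma)=\max_{c\in\mathcal C}S_c(\sigma),\qquad Z=Z(y).
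$$
The classifier $c$ makes $n-S_c(\sigma)$ mistakes, so the smallest training error is $1/2-Z(\sigma)/l$. Thus $Z$ is the training error expressed as a number of examples gained over chance. We assume that it is measurable in the features. The p-value is
$$
p=Q_{\mathbf x}(Z),\qquad\text{where}\quad Q_{\mathbf x}(t)=\mathbb P_\sigma(Z(\sigma)\ge t).
$$
Under the null, $\mathbb P(p\le\alpha)\le\alpha$. The critical value at level $\alpha\in(0,1)$ is the integer $q_{\mathbf x}(\alpha)$ defined by
$$
Q_{\mathbf x}(t)>\alpha\iff t\le q_{\mathbf x}(\alpha).\tag{1}
$$

The vector $\sigma$ can be generated by splitting the indices into random pairs and giving the members of each pair opposite random signs. Since $\cosh(a-b)\le e^{a^2+b^2}$, it follows that
$$
\mathbb E_\sigma e^{\langle v,\sigma\rangle}\le e^{\|v\|_2^2}\qquad\text{for all }v\in\mathbb R^l.\tag{2}
$$

The letter $K$ stands for sufficiently large absolute constants, not necessarily equal, and $K_\delta$ for constants that depend only on $\delta$.

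## 3. An Example in Which the p-value Adds Information

**Theorem 1** *Let $d$ be an integer with $K\le d\le l/K$, and let $0<s\le d/4$. There are a family $\mathcal C$ of VC dimension less than $5d$ and distributions $P_+,P_-$, with $P_+(c)=P_-(c)=1/2$ for all $c\in\mathcal C$, such that:*

*(a) the laws of the training error under $(P_+,P_-)$ and under the null are within $s/\sqrt d$ in total variation;*

*(b) under $(P_+,P_-)$,*
$$
\mathbb E\,p\le K\exp\left(-\frac sK\sqrt{\frac dl}\right).
$$

**Remark**

Take $s=l^{1/4}$ and let $d/\sqrt l\to\infty$. By (a), every test based on the training error has power at most its size plus $o(1)$, even if it is designed with knowledge of both distributions. By (b), the permutation test has power tending to one at every fixed level.

### 3.1 The data and the classifiers

Let $M=2^d$. A feature is a triple $x=(\xi,R,\omega)$ whose components are independent under each $P_y$:

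- $\xi$ is uniform on $\{-1,1\}^M$.
- $R$ is a set of labels. It equals $\{-1,1\}$ with probability $d/(4l)$, equals $\{y\}$ with probability $s/l$, and is empty otherwise.
- $\omega$ is uniform on $[0,1]$. It serves only to make the sample points distinct.

A classifier chooses an index $j\le M$ and predicts $\xi_j$ everywhere, except on a set of at most $d$ points. At each exceptional point it predicts a label from that point's set $R$.

Every such classifier has mass $1/2$ under both distributions. On any $5d$ points the family realizes at most
$$
2^d\sum_{k\le d}\binom{5d}{k}\le(10e)^d<2^{5d}
$$
labelings, so its VC dimension is less than $5d$.

Points with $R=\{-1,1\}$ can be memorized whatever their labels. Their number fluctuates by about $\sqrt d$, which hides a signal of size $s$ in the training error. The permutation test keeps these points fixed and so removes the fluctuation.

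### 3.2 Analysis of the example

**Proof of Theorem 1**

Call the point $i$ *free* for a labeling $\sigma$ if $\sigma_i\in R_i$, and let $N(\sigma)$ be the number of free points. Let $U_j$ and $U_j'$ count the mismatches $\xi_{ij}\ne\sigma_i$ among the non-free and the free points, respectively. Almost surely the least number of mistakes is
$$
\mathcal E(\sigma)=\min_{j\le M}\left[U_j+(U_j'-d)_+\right].
$$
Given $\sigma$ and the sets $R_i$, the law of $\mathcal E(\sigma)$ depends only on $N(\sigma)$. If $N(\sigma)\le d$, it is the law of the minimum of $M$ independent $\mathrm{Bin}(l-N(\sigma),1/2)$ variables.

(a) It suffices to compare the two laws of $N(y)$. They are binomial, with success probability $\theta=(d/4+s/2)/l$ under the null and $\theta+s/(2l)$ under $(P_+,P_-)$. Since $d/(4l)\le\theta\le1/2$, their Kullback–Leibler divergence is at most
$$
l\,\frac{(s/2l)^2}{\theta(1-\theta)}\le\frac{2s^2}{d}.
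$$
Pinsker's inequality gives (a).

(b) We have $\mathbb Ep=\mathbb P(\mathcal E(\sigma)\le\mathcal E(y))$. The difference $k=N(y)-N(\sigma)$ counts the points with $R_i=\{y_i\}$ and $\sigma_i\ne y_i$. By (2), with probability at least $1-e^{-l/16}$ the vectors $\sigma$ and $y$ differ in at least $l/4$ places. Given such a $\sigma$, the variable $k$ is binomial with mean at least $s/4$. Also, $N(y)$ is binomial with mean at most $d/2$. By Chernoff's bounds,
$$
N(y)\le d\quad\text{and}\quad k\ge s/8\tag{3}
$$
with probability at least $1-3e^{-s/K}$. Condition on $\sigma$ and $(R_i)$ satisfying (3), and put $m=l-N(y)\ge l/2$.

Let $H_m$ be the distribution function of $\mathrm{Bin}(m,1/2)$. For a number $L\in[1,2^{d/2}]$ to be chosen, let $t$ be the least integer with $MH_m(t)\ge L$. Then
$$
\mathbb P(\mathcal E(y)>t)\le e^{-L},\qquad\mathbb P(\mathcal E(\sigma)\le t)\le MH_{m+k}(t).\tag{4}
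$$

We first locate $t$. Since $MH_m(m/4)\le2^de^{-m/8}<1$, we have $t>m/4$. The ratio of the binomial probabilities at $t$ and $t-1$ is then $(m-t+1)/t\le4$. Hence
$$
H_m(t)\le5H_m(t-1)\le5L/M\le5\cdot2^{-d/2}.
$$
In particular $t<m/2$. The standard lower bound $H_m(m/2-v)\ge\exp(-K(1+v^2/m))$, valid for $0\le v\le m/4$, now gives
$$
m/2-t\ge\beta m,\qquad\beta=\frac1{K_1}\sqrt{\frac dl},
$$
with an absolute constant $K_1\ge1$ that does not depend on $L$.

For every $m'\ge m$, comparing consecutive binomial probabilities gives
$$
H_{m'}(t-1)\le\frac{t}{m'-t+1}H_{m'}(t)\le(1-2\beta)H_{m'}(t).
$$
Therefore
$$
H_{m'+1}(t)=\tfrac12\left[H_{m'}(t)+H_{m'}(t-1)\right]\le(1-\beta)H_{m'}(t).
$$
Iterating, we get $MH_{m+k}(t)\le5Le^{-\beta s/8}$. Choose $L=e^{\beta s/16}$, which lies in the permitted range. The two probabilities in (4) then sum to at most $6e^{-\beta s/16}$. Adding the probability that (3) fails proves (b). □

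## 4. A Theoretical Comparison of the p-value and the Training Error

Two scales compete in the example. The permutation distribution moves by about $\sqrt V$ from one data set to another, and its tail changes by a constant factor over a distance of about $\sqrt{l/V}$. Section 4.1 shows that no family moves more. Section 4.2 shows that no balanced family has a steeper tail. Section 4.3 deduces the threshold.

From now on $\Lambda=V+\log(1/\alpha)$.

### 4.1 Concentration of the critical values

We work with the mean of the upper $\alpha$-tail of the permutation distribution. For $0<\alpha\le1$, let
$$
A_{\mathbf x}(\alpha)=\frac1\alpha\int_0^\alpha q_{\mathbf x}(v)\,dv=\max\left\{\mathbb E_\sigma[\tau(\sigma)Z(\sigma)]:\ 0\le\tau\le\frac1\alpha,\ \mathbb E_\sigma\tau=1\right\}.\tag{5}
$$
The two expressions agree because the best $\tau$ puts its weight on the labelings with the largest $Z(\sigma)$. Define $a(\alpha)=\mathbb EA_{\mathbf x'}(\alpha)$. This number depends on the two class distributions only through $P$.

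**Theorem 2** *For every family of VC dimension at most $V$, all $P_+,P_-$, and all $0<\alpha\le1$ and $u\ge1$, with probability at least $1-e^{-u}$,*
$$
|A_{\mathbf x}(\alpha)-a(\alpha)|\le K\sqrt{\Lambda u}.
$$

**Remark**

The bound does not involve $l$, although $a(\alpha)$ itself can be of order $\sqrt{Vl}$. The order $\sqrt V$ is optimal. For $V\le l$, take all subsets of size at most $V$ of an atomless region with mass $V/(2l)$ under both classes. If $N\le V$ sample points fall in the region, then $A_{\mathbf x}(1)=N/2$, and $N$ is binomial with mean $V/2$.

The proof uses two lemmas. The first is a standard chaining bound. We need it for arbitrary points and weights.

**Lemma 3** *Let $z_1,\dots,z_l$ be any points, let $\|w\|_2=1$, and put*
$$
W=\sup_{c\in\mathcal C}\left|\sum_i\sigma_iw_ic(z_i)\right|.
$$
*If $0<r\le1$ and $\sum_iw_i^2c(z_i)\le r^2$ for all $c\in\mathcal C$, then for $u\ge0$,*
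$$
\mathbb P_\sigma\left(W>Kr\sqrt{V\log(2/r)+u}\right)\le2e^{-u}.\tag{6}
$$
*Moreover, $\mathbb E_\sigma[\tau W]\le K\sqrt\Lambda$ for every $\tau$ admissible in (5).*

**Proof**

By (2), the process has subgaussian increments in the metric of $L_2(\mu)$, where $\mu$ is the probability measure with mass $w_i^2$ at $z_i$. For any probability measure, the $L_2$ covering numbers of $\mathcal C$ satisfy $\log\mathcal N(\varepsilon)\le KV\log(2/\varepsilon)$ for $0<\varepsilon<1$ (Vershynin, 2018, Theorem 8.3.18). Add the empty set to the index set. The tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) then gives
$$
W\le K\left(\int_0^r\sqrt{V\log(2/\varepsilon)}\,d\varepsilon+r\sqrt u\right)
$$
with probability at least $1-2e^{-u}$. This implies (6).

For the last claim, $\mathbb E_\sigma[\tau W]\le h+\alpha^{-1}\mathbb E_\sigma(W-h)_+$ for every $h$. Take $h=K\sqrt\Lambda$. Integrating (6) with $r=1$ over $u\ge\log(1/\alpha)$ gives $\mathbb E_\sigma(W-h)_+\le K\alpha$. □

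Replacing one sample point can change $Z(\sigma)$ by one, which suggests a total squared influence of order $l$. The next lemma shows that after averaging over permutations, the total is only of order $\Lambda$.

**Lemma 4** *For every sample $\mathbf x$ there are weights $w_i(\mathbf x)\ge0$ with $\sum_iw_i(\mathbf x)^2\le K\Lambda$ such that, for every other sample $\mathbf z$,*
$$
A_{\mathbf x}(\alpha)-A_{\mathbf z}(\alpha)\le\sum_{i=1}^lw_i(\mathbf x)\,I(x_i\ne z_i).\tag{7}
$$

**Proof**

Let $\tau$ attain the maximum in (5) for $\mathbf x$. For each $\sigma$, choose a classifier $c_\sigma\in\mathcal C$ that is optimal for the sample $\mathbf x$ with labels $\sigma$. Define functions on the whole feature space by
$$
h_i(v)=\mathbb E_\sigma\left[\tau(\sigma)\,\sigma_i\,c_\sigma(v)\right].
$$
The same $\tau$ and the same classifiers are available for any sample $\mathbf z$. Hence
$$
A_{\mathbf x}(\alpha)=\sum_ih_i(x_i),\qquad A_{\mathbf z}(\alpha)\ge\sum_ih_i(z_i).
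$$
Each $h_i$ takes finitely many values. Let $v_i$ maximize $|h_i|$, and put $b_i=h_i(v_i)$. Then (7) holds with $w_i=2|b_i|$.

To bound $b$, we use it as its own vector of weights. If $b\ne0$, Lemma 3 with the points $v_i$ and the weights $b_i/\|b\|_2$ gives
$$
\|b\|_2^2=\mathbb E_\sigma\left[\tau\sum_i\sigma_ib_ic_\sigma(v_i)\right]\le\mathbb E_\sigma\left[\tau\sup_{c\in\mathcal C}\left|\sum_i\sigma_ib_ic(v_i)\right|\right]\le K\sqrt\Lambda\,\|b\|_2.
$$
Thus $\|b\|_2^2\le K\Lambda$. □

**Proof of Theorem 2**

We use the following standard form of the convex distance inequality (Talagrand, 1995, Section 4.1). Suppose that $f$ is a function of independent variables, and that
$$
f(\mathbf x)-f(\mathbf z)\le\sum_iw_i(\mathbf x)I(x_i\ne z_i),\qquad\sum_iw_i(\mathbf x)^2\le v,
$$
for all $\mathbf x,\mathbf z$. Then $f$ deviates from its median by at least $r$ with probability at most $4e^{-r^2/(4v)}$.

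By Lemma 4 this applies to $A_{\mathbf x}(\alpha)$ with $v=K\Lambda$. Integrating the tail shows that the median is within $K\sqrt\Lambda$ of the mean. It remains to prove
$$
|\mathbb EA_{\mathbf x}(\alpha)-a(\alpha)|\le K\sqrt\Lambda.\tag{8}
$$

Let $\varepsilon_1,\dots,\varepsilon_l$ be independent fair signs, and put $D=\frac12\sum_i\varepsilon_i$. Flip a uniformly chosen set $F$ of $|D|$ majority signs, obtaining a vector $\tilde\varepsilon$ with sum zero. Independently draw $x_i^+\sim P_+$ and $x_i^-\sim P_-$ for each $i$, and set $z_i=x_i^{\varepsilon_i}$ and $\tilde z_i=x_i^{\tilde\varepsilon_i}$. Then $\mathbf z$ is an i.i.d. sample from $P$. The sample $\tilde{\mathbf z}$ has the law of $\mathbf x$ up to a rearrangement, which does not affect $A$. The two samples differ only on $F$.

Given $\varepsilon$ and all the $x_i^\pm$, each index belongs to $F$ with probability at most $|D|/n$. By (7) and the Cauchy–Schwarz inequality,
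$$
\mathbb E\left[A_{\mathbf z}(\alpha)-A_{\tilde{\mathbf z}}(\alpha)\right]\le\sqrt{K\Lambda l}\;\frac{\mathbb E|D|}{n}\le\sqrt{K\Lambda},
$$
since $\mathbb E|D|\le\sqrt l/2$. Given instead $\tilde\varepsilon$, $D$ and all the $x_i^\pm$, the set $F$ is a uniform subset of size $|D|$ of one of the two classes of $\tilde\varepsilon$. The same calculation therefore bounds the opposite difference. This proves (8). □

Lemmas 3 and 4 also hold for independent signs, which satisfy (2). Taking $\alpha=1$ and applying the convex distance inequality gives, for independent features,
$$
\operatorname{Var}\left(\mathbb E_\varepsilon\sup_{c\in\mathcal C}\frac1l\sum_{i=1}^l\varepsilon_ic(x_i)\right)\le\frac{KV}{l^2}.
$$
The example in the remark attains this order.

### 4.2 Relating p-values to a fixed cut-off

**Theorem 5** *Let $\mathcal C$ be $\delta$-balanced. Let $0<\alpha<1$ and $u\ge1$ satisfy $\Lambda+u\le l/K_\delta$, and put*
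$$
\lambda=\Lambda\sqrt{u/l},\qquad\rho=K_\delta\left(\lambda+\sqrt\lambda\right).
$$
*There is a cut-off $t^*$, depending only on $\mathcal C,P,l,\alpha,u$, such that with probability at least $1-4e^{-u}$,*
$$
\alpha e^{-\rho}\le Q_{\mathbf x}(t^*)\le\alpha e^{\rho}.\tag{9}
$$
*On this event, $Z\ge t^*$ implies $p\le\alpha e^\rho$, and $Z<t^*$ implies $p\ge\alpha e^{-\rho}$.*

**Remark**

The same cut-off serves under the null and under every alternative with the same $P$. For fixed $u$ and $\delta$, we have $\rho\to0$ whenever $V+\log(1/\alpha)=o(\sqrt l)$. The conclusion therefore covers levels as small as $e^{-o(\sqrt l)}$ with vanishing relative error.

To turn a shift of a few examples into a change of level, we show that the permutation tail cannot fall abruptly.

**Lemma 6** *Fix a sample such that every $c\in\mathcal C$ contains at least $\delta l$ of its points and omits at least $\delta l$. If $\sqrt l\le T\le\delta l/12$, then for all real $t\le t'\le T$,*
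$$
Q_{\mathbf x}(t)\le\exp\left(\frac{192\,T\,(t'-t+1)}{\delta l}\right)Q_{\mathbf x}(t').
$$

**Proof**

Regard the classifiers as subsets of $\{1,\dots,l\}$, and list the distinct subsets in a fixed order. Let $\Omega(c,z)$ be the set of labelings for which $Z(\sigma)=z$ and $c$ is the first maximizer. Write $m=|c|$ and $m'=l-m$.

Take $\sigma\in\Omega(c,z)$ and exchange a label $-1$ inside $c$ with a label $+1$ outside $c$. The score of $c$ rises by $2$, and no score rises by more. So $c$ is still the first maximizer, and the new labeling lies in $\Omega(c,z+2)$.

Each $\sigma\in\Omega(c,z)$ admits $(m-z)(m'-z)/4$ such exchanges. Each labeling in $\Omega(c,z+2)$ arises from at most $(m+z+2)(m'+z+2)/4$ of them. Hence, when $\Omega(c,z)$ is nonempty,
$$
\frac{|\Omega(c,z+2)|}{|\Omega(c,z)|}\ge\frac{m-z}{m+z+2}\cdot\frac{m'-z}{m'+z+2}.
$$
Put $\kappa=6T/(\delta l)\le1/2$. For $z<0$, each factor is at least $1$. For $0\le z\le2T$, each is at least $1-(2z+2)/(\delta l)\ge1-\kappa$. Writing $f(z)=\mathbb P_\sigma(Z(\sigma)=z)$ and summing over $c$, we get
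$$
f(z+2)\ge(1-\kappa)^2f(z)\qquad\text{for all integers }z\le2T.
$$

Let $J=\lfloor1/\kappa\rfloor$. Then $J\ge1/(2\kappa)$ and $(1-\kappa)^{2J}\ge1/16$. Also $2J\le T$, because $T^2\ge l$. For every integer $z\le T$ it follows that
$$
Q_{\mathbf x}(z+1)\ge\sum_{j=1}^Jf(z+2j)\ge\frac{f(z)}{32\kappa}.
$$
Thus $Q_{\mathbf x}(z)\le(1+32\kappa)Q_{\mathbf x}(z+1)$. Apply this for $z=\lceil t\rceil,\dots,\lceil t'\rceil-1$. □

**Proof of Theorem 5**

Let $\eta=\min(1/2,\sqrt\lambda)$ and $\alpha'=(1-\eta)\alpha$. Define
$$
\bar q_{\mathbf x}=\frac{A_{\mathbf x}(\alpha)-(1-\eta)A_{\mathbf x}(\alpha')}{\eta},\qquad t^*=\frac{a(\alpha)-(1-\eta)a(\alpha')}{\eta}.
$$
By (5), $\bar q_{\mathbf x}$ is the average of $q_{\mathbf x}$ over $[\alpha',\alpha]$, so $q_{\mathbf x}(\alpha)\le\bar q_{\mathbf x}\le q_{\mathbf x}(\alpha')$. Apply Theorem 2 at $\alpha$ and at $\alpha'\ge\alpha/2$. With probability at least $1-2e^{-u}$,
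$$
|\bar q_{\mathbf x}-t^*|\le r,\qquad r=K\sqrt{\Lambda u}/\eta\ge1.
$$
By (1), on this event,
$$
Q_{\mathbf x}(t^*-r)>(1-\eta)\alpha,\qquad Q_{\mathbf x}(t^*+r+1)\le\alpha.\tag{10}
$$

We now check the hypotheses of Lemma 6. The uniform deviation of empirical frequencies over $\mathcal C$, in an i.i.d. sample of size $n$, has expectation at most $K\sqrt{V/n}$ (Vershynin, 2018, Theorem 8.3.23). Apply this and the bounded differences inequality to each class. With probability at least $1-2e^{-u}$,
$$
\sup_{c\in\mathcal C}\left|\frac1l\sum_ic(x_i)-P(c)\right|\le K\sqrt{\frac{V+u}{l}}\le\frac\delta2.\tag{11}
$$
On this event the sample meets the condition of Lemma 6 with $\delta/2$ in place of $\delta$.

Lemma 3 with equal weights gives $q_{\mathbf z}(\alpha')\le A_{\mathbf z}(\alpha')\le K\sqrt{\Lambda l}$ for every sample $\mathbf z$. Hence $t^*=\mathbb E\bar q_{\mathbf x'}\le K\sqrt{\Lambda l}$. Also,
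$$
r\le K\sqrt{\Lambda u}+K(ul)^{1/4}\le K\sqrt{\Lambda l}.
$$
We may therefore take $T=K\sqrt{\Lambda l}\ge t^*+r+1$. The assumption $\Lambda\le l/K_\delta$ ensures $T\le\delta l/24$.

By Lemma 6, on each of the intervals $[t^*-r,t^*]$ and $[t^*,t^*+r+1]$, the function $Q_{\mathbf x}$ changes by a factor of at most
$$
\exp\left(K_\delta Tr/l\right)\le\exp\left(K_\delta\lambda/\eta\right).
$$
Combining this with (10) proves (9), since $\lambda/\eta\le2\lambda+\sqrt\lambda$ and $1-\eta\ge e^{-2\sqrt\lambda}$. □

### 4.3 The threshold for the p-value to be a function of the training error

Let $\psi(t)=\mathbb EQ_{\mathbf x'}(t)$. This is the probability that $Z\ge t$ under the null, so $\psi(Z)$ is the p-value that a statistician who knew $P$ would read from a table.

**Corollary 7** *Let $l\to\infty$, with $\mathcal C$ and $P_\pm$ allowed to depend on $l$.*

*(a) If $V=o(\sqrt l)$ and $\mathcal C$ is $\delta$-balanced for a fixed $\delta>0$, then $\mathbb E\sup_t|Q_{\mathbf x}(t)-\psi(t)|\to0$. In particular,*
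$$
\mathbb E\,|p-\psi(Z)|\to0.
$$

*(b) If $V=o(\sqrt l)$ and $\mathcal C$ is otherwise arbitrary, then for every fixed $b>0$,*
$$
\mathbb E\left[\,|p-\psi(Z)|\;I\big(Z\ge b\sqrt{Vl}\big)\right]\to0.
$$

*(c) The condition $V=o(\sqrt l)$ in (a) cannot be weakened to $V=O(\sqrt l)$, even if $\psi$ is replaced by any other function determined by $\mathcal C$, $P$ and $l$.*

**Proof**

(a) Fix an integer $k\ge2$ and $u\ge1$. Let $t_j$ be the cut-off of Theorem 5 at level $j/k$, for $1\le j<k$. The theorem applies to both $\mathbf x$ and $\mathbf x'$, with the same cut-offs and with $\rho\to0$. So for large $l$, with probability at least $1-8ke^{-u}$, both $Q_{\mathbf x}(t_j)$ and $Q_{\mathbf x'}(t_j)$ lie within $1/(3k)$ of $j/k$ for every $j$.

Both functions are nonincreasing with values in $[0,1]$, so on this event they differ by at most $2/k$ everywhere. Letting $l$, then $u$, and then $k$ tend to infinity gives $\mathbb E\sup_t|Q_{\mathbf x}(t)-Q_{\mathbf x'}(t)|\to0$. Jensen's inequality in $\mathbf x'$ finishes the proof.

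(b) Fix a small $\delta>0$. Let $\mathcal C_\delta$ consist of the classifiers with $\delta\le P(c)\le1-\delta$, and let $Q^\delta_{\mathbf x}$ be its permutation tail, taken to be zero if $\mathcal C_\delta$ is empty.

By the deviation bound in (11), with probability tending to one, every other classifier or its complement contains at most $2\delta l$ sample points. Complementing a classifier changes only the sign of $S_c$. Apply (6) to the small sets and to the complements of the large sets, with equal weights, $r^2=2\delta$ and $u=\log(1/\delta)$. With $\sigma$-probability at least $1-4\delta$,
$$
\sup_{c\in\mathcal C\setminus\mathcal C_\delta}|S_c(\sigma)|\le K\sqrt{Vl\,\delta\log(1/\delta)}<b\sqrt{Vl},
$$
provided $\delta$ is small enough. Hence $0\le Q_{\mathbf x}(t)-Q_{\mathbf x}^\delta(t)\le4\delta$ for all $t\ge b\sqrt{Vl}$. The same holds for $\mathbf x'$. Applying (a) to $\mathcal C_\delta$ gives
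$$
\limsup_l\ \mathbb E\sup_{t\ge b\sqrt{Vl}}|Q_{\mathbf x}(t)-\psi(t)|\le8\delta.
$$
Now let $\delta\to0$.

(c) Use Theorem 1 with $d=\lceil K\sqrt l\rceil$ and $s=\sqrt d/10$. Let the subscripts $0$ and $1$ refer to the null and to $(P_+,P_-)$, which share the same $P$. Validity of the test gives $\mathbb E_0p\ge1/2$, while $\mathbb E_1p\le1/10$ if $K$ is large. For any function $\phi$ with values in $[0,1]$, the two expectations of $\phi(Z)$ differ by at most $1/10$. Therefore
$$
\mathbb E_0|p-\phi(Z)|+\mathbb E_1|p-\phi(Z)|\ge3/10.\qquad\square
$$

Above the threshold, the exponent in Theorem 5 also has the right order. Take $K\sqrt l\le d\le l/K$ and $s=\sqrt d/10$ in Theorem 1. By Markov's inequality, $\mathbb P_1(p\ge e^{-\gamma})\le1/10$ for a large number $\gamma$ of order $d/\sqrt l$. Suppose that (9) held with $\alpha=e^{-\gamma/2}$ and $\rho=\gamma/4$, with probability $9/10$ under both laws. Then
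$$
\mathbb P_0(Z\ge t^*)\le\tfrac1{10}+e^{-\gamma/4},\qquad\mathbb P_1(Z\ge t^*)\ge\tfrac8{10},
$$
which contradicts the total variation bound $1/10$. At this level $\lambda$ is of order $\gamma$ for fixed $u$, so $\rho$ must be at least of order $\lambda$.

### 4.4 Comments on the results

Corollary 7 does not make permutation unnecessary, since $\psi$ depends on the unknown $P$. It identifies what permutation supplies below the threshold, namely an estimate of $\psi$. Permuting artificial labels on one independent unlabeled sample of the same size would do equally well.

Some restriction on nearly constant classifiers is needed. For a single classifier of mass $1/l$ under both classes, the value $Z=0$ occurs with $p=1$ when the classifier contains no sample point. It occurs with $p\to3/4$ when the classifier contains one point of each class. Both events have probability bounded away from zero.

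The class sizes matter as well. With sizes $n_+$ and $n_-$, the permutation mean of $S_c$ is $(n_+-n_-)\,l^{-1}\sum_ic(x_i)$. For fixed unequal proportions this can already fluctuate on the scale $\sqrt l$ for a single classifier.

Finally, Corollary 7 holds in a range where means and covariances no longer determine the law of the training error. Take $s=d/4$ and $l^{1/3}\ll d\ll l^{1/2}$ in Theorem 1. Any finitely many scores $S_c(y)$ have the same joint law under the null and the alternative. Yet under the alternative $p\to0$, and hence $\psi(Z)\to0$, while $\mathbb P_0(\psi(Z)\le\alpha)\le\alpha$. No Gaussian approximation based on those moments can describe both laws of $Z$.

## 5. Conclusion And Open Problems

For balanced families and classes of equal size, the permutation p-value is asymptotically a recalibrated training error as long as $V=o(\sqrt l)$. Beyond that point it can detect dependence that the training error cannot. Several questions remain.

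1. *The rate below the threshold.* For small $\lambda$, Theorem 5 gives a relative error of order $\sqrt\lambda$. We have shown that its exponent is optimal only for large $\lambda$. The correct order may be $\lambda$ throughout.

2. *Cross-validation.* Lemma 4 relies on the statistic being a maximum over the family. Cross-validated errors do not have this form, and we do not know their threshold.

3. *Linear classifiers.* Our threshold is a worst case over families, and the example requires a very narrow permutation distribution. For hyperplanes with Gaussian features, the p-value may remain a function of the training error in much higher dimension.
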